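# A Square Law for Cuts with Small Coefficients on Random Generalized Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the strength of cutting planes depends on the size of their coefficients for random generalized assignment problems. The instances have a fixed number $n$ of statistically identical processors, $m\to\infty$ jobs, bounded data with a bounded density, and binding capacities. For $0\le\alpha\le1$, all valid inequalities with integer coefficients of absolute value at most $m^\alpha$ together close a fraction of the integrality gap that tends to $\alpha^2$ in probability. For $\alpha<1$, a branch-and-cut scheme that branches on variables needs $m^{\Omega(n)}$ nodes with high probability, even if it adds all such cuts at every node. Both results remain true when the inequalities of de Farias and Nemhauser are added.

**Keywords:** integer programming, generalized assignment, branch-and-cut, probabilistic analysis

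## 1 Introduction

In the *Generalized Assignment Problem* (GAP), every job $i\in M=\{1,\dots,m\}$ must be given to one processor $j\in N=\{1,\dots,n\}$. There it costs $c_{ij}$ and uses $a_{ij}$ units of the capacity $b_j$. The standard model minimizes $c\cdot x$ over $x\in\{0,1\}^{mn}$ subject to

$$\sum_{i\in M}a_{ij}x_{ij}\le b_j,\quad j\in N,\tag{1}$$

$$\sum_{j\in N}x_{ij}=1,\quad i\in M.\tag{2}$$

Let $z_{GAP}$ be its optimal value and $z_{LP}$ that of its LP relaxation. Cuts that raise the LP bound to $z$ *close the fraction* $(z-z_{LP})/(z_{GAP}-z_{LP})$ of the gap.

De Farias and Nemhauser [4] studied the convex hull $PS^1$ of the points $x\in[0,1]^{mn}$ that satisfy (1) and have at most one positive entry for each job. For $I\subseteq M$ and $j\in N$ with $\lambda=\sum_{i\in I}a_{ij}-b_j>0$, they derived the valid inequality

$$\sum_{i\in I}a_{ij}x_{ij}+\sum_{i\in I}\max\{0,a_{ij}-\lambda\}\sum_{l\ne j}x_{il}\le b_j.\tag{3}$$

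Used together with lifted cover inequalities, it roughly halved the number of nodes on random instances from the generators of Martello and Toth [14].

Such work proceeds one family at a time, and it favors families with simple coefficients. The underlying question is how much can be gained in this way. We answer it for random instances with $n$ fixed, $m\to\infty$, continuous data and binding capacities, as defined in section 2. For $0\le\alpha\le1$ the following statements hold with high probability.

- The valid inequalities with integer coefficients of absolute value at most $m^\alpha$ close the fraction $\alpha^2+o(1)$ of the gap. No limit is placed on their number, rank, support or right-hand side, or on the time needed to separate them. One such inequality, valid already for $PS^1$, is asymptotically as strong as all of them.
- The upper bound holds in any number format, fixed in advance, in which differences of coefficients take at most $m^{\alpha+o(1)}$ values. It survives the addition of all inequalities (3). In particular, (3) and the cuts with bounded integer coefficients close a vanishing fraction of the gap.
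- To close more than $\alpha^2+\varepsilon$ with these cuts, a tree that branches on variables needs more than $m^{\kappa n}$ leaves, where $\kappa>0$ depends only on $\varepsilon$. Locally valid cuts are allowed.

The closest earlier work concerns the LP relaxation without cuts. Following Lueker [12] and Goldberg and Marchetti-Spaccamela [10], Dyer and Frieze [8] bounded the gap of a random GAP by $O(\ln^2m/m)$. Borst, Dadush and Mikulincer [3] proved such bounds for wide classes of programs, and Dey, Dubey and Molinaro [5] showed that they imply polynomial branch-and-bound trees. From these papers we take the ideas of repairing slack with variables of small reduced cost and of counting cheap sets of such variables. Sparse cuts [6] and dual decomposition [7] have also been analyzed on random instances. Small coefficients have been studied in proof complexity [1, 9], where the issue is the length of a derivation. Here every valid inequality of the permitted precision is available at no cost.

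Section 2 describes the model and its LP relaxation. Section 3 constructs the inequality that closes the fraction $\alpha^2$. Section 4 proves the matching limit on branch-and-cut and ends with the main result, Theorem 3.

## 2 Random Instances

### 2.1 The Model

Fix $n\ge2$. The pairs $(a_{ij},c_{ij})$ are independent and have a common bounded density $f$ of compact support, with $0<a_-\le a_{ij}\le a_+$. The capacities are

$$b_j=\beta m+\vartheta\sum_{i\in M}(a_{ij}-\mathbb Ea_{ij}),$$

where $\beta$ and $0\le\vartheta<1$ are constants. With $j^*$ the cheapest processor of job 1, we assume throughout that

$$\mathbb E\min_ja_{1j}<n\beta<\mathbb Ea_{1j^*}.\tag{4}$$

This says that there is room for all jobs, but not for the cheapest assignment.

**Example 1** In generators C and D of [14], $b_j=(0.8/n)\sum_ia_{ij}$, so that $n\beta=0.8\,\mathbb Ea_{11}$. Consider their continuous versions. In C the sizes are uniform on $[5,25]$, and the costs are uniform and independent of them. In D the sizes are uniform on $[1,100]$, and the cost is an independent uniform variable minus the size. In both cases $\mathbb Ea_{1j^*}\ge\mathbb Ea_{11}$. Also $\mathbb E\min_ja_{1j}$ is at most $35/3<12$ for C and at most $34<40.4$ for D. So (4) holds for every $n\ge2$. $\square$

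We write $L=\ln m$, and "whp" for "with probability tending to 1 as $m\to\infty$". The letters $C$ and $\gamma$ denote positive constants that do not depend on $m$ and may change from line to line.

Call a random vector *smooth* if its norm and its density are bounded by constants. A fixed surjective linear map sends a bounded number of independent smooth vectors to a smooth vector.

**Lemma 1** *The characteristic function of a smooth vector $Z\in\mathbb R^k$ satisfies $|\chi(\theta)|\le1-\gamma\min\{|\theta|^2,1\}$. A sum of $r\ge3$ independent smooth vectors has density $O(r^{-k/2})$.*

**Proof** Let $Z'$ be an independent copy of $Z$. Then $\theta\cdot(Z-Z')/|\theta|$ is smooth. So with probability at least $1/2$, the distance from $\theta\cdot(Z-Z')$ to $2\pi\mathbb Z$ is at least $\gamma\min\{|\theta|,1\}$. The first claim follows from $|\chi(\theta)|^2=\mathbb E\cos(\theta\cdot(Z-Z'))$.

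For the second, use Fourier inversion. The region $|\theta|\le1$ contributes $O(r^{-k/2})$. Elsewhere, $r-2$ of the factors are at most $1-\gamma$, and the product of the other two has a bounded integral by Plancherel's theorem. $\square$

### 2.2 Switches

For $u\in\mathbb R^n$ let $v_{ij}=c_{ij}+u_ja_{ij}$. The *home* $h_i$ of job $i$ is the first processor that minimizes $v_{ij}$, and its *runner-up* is the next best one. Let $s(x)$ be the vector of slacks in (1), and let $s^0(u)$ be its value when every job is sent home.

By (4), symmetry and the intermediate value theorem, there is $u^*=(u_0,\dots,u_0)$ with $u_0>0$ and $\mathbb Es^0(u^*)=0$. Let $g$ and $G$ be the density and the distribution function of $c_{11}+u_0a_{11}$, and put

$$\rho=\int g^2(1-G)^{n-2}>0,\qquad\omega=\frac{\pi^2\rho(n-1)m}{6L},\qquad\Delta=\frac{nL}{2\omega}.$$

The gap will turn out to be $(1+o(1))\Delta$. We use the scaled reduced costs $R_{ij}=\omega(v_{ij}-v_{ih_i})$.

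Consider the event that a job has home $j$, runner-up $l$, sizes $(a_{ij},a_{il})=(a,a')$ and margin $v_{il}-v_{ij}=r$. Its density is

$$\int f(a,v-u_ja)\,f(a',v+r-u_la')\prod_{k\ne j,l}\Pr(v_{ik}>v+r)\,dv.\tag{5}$$

This is bounded. Shears and translations act continuously on integrable functions. Hence, as $(u,r)\to(u^*,0)$, the function (5) of $(a,a')$ converges in mean to its value $\psi(a,a')$ at $(u^*,0)$. The function $\psi$ is symmetric and has integral $\rho$.

The optimal multipliers depend on all the data, so we first work in a simpler *local model*. In it we fix $u$ with $|u-u^*|\le m^{-1/3}$, a set $B$ of at most $n$ jobs, and the data of these jobs. The other jobs are random. The vector $s^0$ is drawn independently and uniformly from $[-na_+,na_+]^n$. All estimates are uniform in the fixed objects.

A *switch* is a job $e\notin B$ whose runner-up $l$ has $R_{el}\le L^2$. It *meets* $l$ and its home $j$. Its *cost* is $R_e=R_{el}$, and its *vector* is $w_e=a_{el}\mathbf 1_l-a_{ej}\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th unit vector. For a set $S$ of switches, $R(S)$ and $W(S)$ are the sums of the costs and of the vectors, and $W_J(S)$ is the restriction of $W(S)$ to $J\subseteq N$. Moving the jobs of $S$ to their runners-up subtracts $W(S)$ from the slack vector.

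Condition on which jobs are switches and on their homes, runners-up and costs. By (5), the pairs of nonzero entries of the $w_e$ are then independent and smooth.

**Lemma 2** *Fix $K,\sigma>0$ and a bounded integrable function $F$ on $[0,\infty)$. In the local model the following hold whp.*

*(a) No job outside $B$ has three processors with $R_{ij}\le L^2$.*

*(b) The sum of $F(R_e)$ over the switches between any two given processors is $\left(\frac{12}{\pi^2(n-1)}\int_0^\infty F+o(1)\right)L$.*

*(c) All but $o(L)$ switches of cost at most $K$ can be matched into twins $e,e'$ that meet the same processors and satisfy $|R_e-R_{e'}|+|w_e+w_{e'}|=o(1)$.*

*(d) Call a union of pairs of twins balanced. For every unit vector $\theta$ and every $j$ maximizing $|\theta_j|$, each balanced set of at least $\sigma L$ switches meeting $j$ contains at least $\sigma L/4$ switches with $\theta\cdot w_e\ge\gamma$. Here $\gamma$ may depend on $K$ and $\sigma$.*

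**Proof** The $v_{ij}$ are independent and have bounded densities, so (a) fails with probability $O(m(L^2/\omega)^2)=o(1)$. By (5) and the choice of $\omega$, the sum in (b) has the stated mean, and its variance is $O(L)$.

For (c), divide the range of $(R_e,w_e)$ into small cells, symmetrically under $w\mapsto-w$. Since $\psi$ is symmetric, the same computation shows that opposite cells contain equally many switches up to $o(L)$. Match them, and let the diameter of the cells tend to 0 slowly.

For (d), take a finite $\gamma/(2a_+)$-net of the unit sphere. If $\theta'$ is the net point nearest to $\theta$ and $e$ meets $j$, then $\theta'\cdot w_e$ has a bounded density. So for small $\gamma$, whp at most $\sigma L/2$ switches of cost at most $K$ that meet $j$ have $|\theta'\cdot w_e|\le3\gamma$. Every other member of the balanced set has $|\theta\cdot w_e|>2\gamma$, and then either it or its twin has the required property. $\square$

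Let $q_y(R)=1/(1+e^{R/y})$, and let $\mathrm{ent}$ be the binary entropy with natural logarithms. We will use (b) with the standard integrals

$$\int_0^\infty\ln(1+e^{-R/y})\,dR=\frac{\pi^2y}{12},\quad\int_0^\infty Rq_y(R)\,dR=\frac{\pi^2y^2}{12},\quad\int_0^\infty\mathrm{ent}(q_y(R))\,dR=\frac{\pi^2y}{6}.\tag{6}$$

The next lemma returns to the actual instance. Empirical processes were applied to GAP by Romeijn and Piersma [17], and conditioning on an optimal basis goes back to Dyer and Frieze.

**Lemma 3** *Consider a property of $u$, $s^0$ and the data of $B$ and of the switches. Suppose that it holds whp in the local model. Then whp the actual instance admits $u=u^*+o(1)$ and $B$ for which the property holds with $s^0=s^0(u)\in[-na_+,na_+]^n$, and every $x$ satisfying (2) has*

$$\omega(c\cdot x-z_{LP})=\sum_{i,j}R_{ij}x_{ij}+\omega\,u\cdot s(x).\tag{7}$$

**Proof** The function $\varphi(u)=\sum_i\min_jv_{ij}-u\cdot b$ is concave, with supergradient $-s^0(u)$. We first locate its maximizers.

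Let $u=u^*+d$. Suppose that job $i$ has home $j$, runner-up $l$ and margin $r$ at $u^*$, and home $k$ at $u$. Then

$$d_ja_{ij}-d_ka_{ik}\ge v_{ij}(u)-v_{ik}(u)\ge\max\{0,d_ja_{ij}-d_la_{il}-r\}.$$

The left side has expectation $d\cdot\mathbb Es^0(u)/m$. The expectation of the right side is convex in $d$, and by (5) it equals

$$\tfrac12\sum_{j<l}\iint(d_ja-d_la')^2\psi(a,a')\,da\,da'+o(|d|^2)$$

as $d\to0$. This quadratic form is positive definite. Hence $d\cdot\mathbb Es^0(u)\ge\gamma m|d|\min\{|d|,1\}$ for all $d$.

The home load of $j$ is $\int_0^{a_+}|\{i:a_{ij}>t,\ h_i=j\}|\,dt$. The two conditions describe an intersection of $n$ half-spaces in $\mathbb R^{2n}$. Such sets have bounded VC dimension, so the largest deviation of the counts from their means has expectation $O(\sqrt m)$ [18, Theorem 8.3.23]. Thus $\mathbb E\sup_u|s^0(u)-\mathbb Es^0(u)|=O(\sqrt m)$.

Given $\varepsilon>0$, there is therefore $K_0$ such that, with probability at least $1-\varepsilon$, we have $d\cdot s^0(u^*+d)>0$ whenever $|d|\ge K_0/\sqrt m$. In that case $\varphi$ attains its maximum, and it does so only in the ball of radius $K_0/\sqrt m$ about $u^*$.

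Let $u$ be an extreme maximizer. Since 0 is a supergradient at $u$, some fractional assignment uses only pairs with $R_{ij}=0$ and has zero slack. As $u>0$, it follows that $z_{LP}=\varphi(u)$, which gives (7). Moreover, $u$ is the unique solution of $n$ equations of the form $v_{ij}=v_{il}$. Let $B$ be the set of jobs that occur in them. Almost surely no other job has a tie at $u$, so $|s^0_j(u)|\le na_+$ for all $j$.

Now take a union bound over these systems of equations. There are $O(m^k)$ systems on $k\le n$ jobs. The solution can lie in the ball only if each of the $k$ jobs is within $O(m^{-1/2})$ of a tie at $u^*$. So the expected number of systems with a unique solution in the ball is $O(m^{n/2})$.

Fix a system and the data of $B$, and hence $u$. Condition on the switches, their data and the homes of the remaining jobs. Except with probability $e^{-\gamma m}$, the remaining jobs contain $\gamma m$ disjoint groups with one job of each home. The contributions of these groups to $s^0(u)$ are independent, and they are smooth because $\vartheta\ne1$. By Lemma 1, $s^0(u)$ has conditional density $O(m^{-n/2})$. So the probability that $s^0(u)$ lies in the cube and the property fails is at most $e^{-\gamma m}$ plus $O(m^{-n/2})$ times the probability of failure in the local model. In total, the probability of failure is at most $\varepsilon+o(1)$. $\square$

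All later probability estimates are made in the local model and transferred by Lemma 3.

## 3 A Valid Inequality with Small Coefficients

An assignment of small reduced cost cannot match all capacities to within about $m^{-\alpha}$. This fact can be expressed by one linear inequality whose coefficients need only that precision.

**Theorem 1** *Let $0<\alpha\le1$ and $0<\varepsilon<1$. In the model of section 2.1, whp some inequality valid for $PS^1$, with integer coefficients of absolute value at most $m^\alpha$, raises the LP bound by at least $(1-\varepsilon-o(1))\alpha^2\Delta$.*

**Proof** Let $D=(1-\varepsilon)\alpha^2nL/2$ and $\Lambda=m^\alpha/L^2$. By Lemma 2(a), an assignment $\tau:M\to N$ with $\sum_iR_{i\tau(i)}<D$ is determined by a set of switches and by its restriction to $B$. By Lemma 2(b) and (6), for each fixed $y>0$ the number of such assignments is at most

$$n^ne^{D/y}\prod_e(1+e^{-R_e/y})=\exp\bigl(D/y+ynL/2+o(L)\bigr).\tag{8}$$

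For $y=\alpha$ this is $m^{(1-\varepsilon/2)\alpha n+o(1)}$. Since $s^0$ is uniform, each of these assignments has all its slacks in $[-D/\Lambda,D/\Lambda]$ with probability at most $m^{-\alpha n+o(1)}$. So whp none of them does.

Put $x_{i0}=1-\sum_jx_{ij}$ and

$$\Phi(x)=\sum_{i,j}\min\{R_{ij},D\}x_{ij}+\Lambda\sum_js_j(x)+\Lambda a_+\sum_ix_{i0}.$$

We claim that $\Phi\ge D$ on $PS^1$. Suppose that $x\in[0,1]^{mn}$ satisfies (1), has at most one positive entry for each job, and has $\Phi(x)<D$. Let $\tau(i)$ be the processor of that entry, or $h_i$ if there is none. Since $D\le\Lambda a_+$,

$$\sum_i\min\{R_{i\tau(i)},D\}\le\Phi(x)<D,$$

and hence $\sum_iR_{i\tau(i)}<D$. The slack of $\tau$ at $j$ has absolute value at most $s_j(x)+a_+\sum_ix_{i0}<D/\Lambda$. We have just excluded such assignments, so the claim holds.

Eliminate the home variables and write $L\Phi(x)=p_0+\sum p_{il}x_{il}$, where $l$ ranges over $(N\cup\{0\})-\{h_i\}$. These variables are nonnegative, so

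$$p_0+\sum\lceil p_{il}\rceil x_{il}\ge LD\tag{9}$$

is valid for $PS^1$. After we substitute for $x_{i0}$, its coefficients are integers of size $O(L\Lambda)=o(m^\alpha)$.

Let $x\ge0$ satisfy (1), (2) and (9), and let $X=\omega(c\cdot x-z_{LP})$. Since $\Lambda=o(\omega)$, equation (7) gives $\Phi(x)\le X$. Only $O(L)$ pairs with $l\ne h_i$ have $R_{il}\le1$, so $\sum_i\sum_{l\ne h_i}x_{il}\le O(L)+X$. Therefore (9) yields $LD\le LX+O(L)+X$, and $X\ge(1-o(1))D$. $\square$

## 4 The Limits of Branch-and-Cut

An *alphabet of order $\alpha$* is a sequence of sets $\Sigma=\Sigma_m\subset\mathbb R$ with $|\Sigma_m|\le m^{\alpha+o(1)}$, chosen before the instance is drawn. We call $p\cdot x\le p_0$ a *$\Sigma$-inequality* if $p_{ij}-p_{il}\in\Sigma$ for all $i,j,l$. The right-hand side is arbitrary.

**Example 2** Integer coefficients of absolute value at most $m^\alpha$ give an alphabet of order $\alpha$. Any fixed number format with $o(\ln m)$ bits per coefficient gives one of order 0.

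Sequential up-lifting of a minimal cover also gives order 0. Indeed, any job fits in place of $1+\lceil a_+/a_-\rceil$ jobs of the cover, so the lifting coefficients are integers between 0 and $\lceil a_+/a_-\rceil$. The coefficients of (3) depend on the data, and we treat that family separately. $\square$

We will find a cheap assignment whose slacks are slightly below $m^{-\alpha}$, and then remove the slacks by a tiny fractional move. The main point is that no valid $\Sigma$-inequality detects this move.

### 4.1 Sums of Switches

The tree may depend on the instance, so we need subset-sum estimates that hold for all sets of undecided switches and all targets at once. In sections 4.1 and 4.2 we consider only the $O(L)$ switches of cost at most a constant $K$. We condition as before Lemma 2, so that only their vectors are random.

**Lemma 4** *Let $\delta>0$ and $m^{-3}\le\eta\le1$. For $j\in J\subseteq N$, fix disjoint sets $A_j$ of switches meeting $j$, and families $\mathcal C_j$ of at most $m^{-\delta}/\eta$ subsets of $A_j$. Call a union of one member from each family a word. With probability $1-m^{O(1)-\delta\sqrt L}$, for every word $S$ at most $m^{o(1)}$ words $S'$ satisfy $|W_J(S')-W_J(S)|_\infty\le\eta$.*

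**Proof** Say that such an $S'$ *collides* with $S$, and let $k=\lceil\sqrt L\rceil$. For $j\in J$, the *$j$-part* of $S'$ is the difference of the incidence vectors of $S'$ and $S$, restricted to the switches meeting $j$. Choose colliding words $S_1,S_2,\dots$ as long as the following is possible: the set $J_i$ of those $j$ for which the $j$-part of $S_i$ is outside the span of the earlier $j$-parts is nonempty.

An affine space of dimension at most $k$ contains at most $2^k$ vectors with entries 0 and 1 (compare [15]). So if the process stops before step $k$, at most $2^{kn}=m^{o(1)}$ words collide with $S$. For the same reason, given $S$ and $J_1,\dots,J_k$, the number of candidate sequences $S_1,\dots,S_k$ is at most

$$\prod_{i\le k}2^{kn}(m^{-\delta}/\eta)^{|J_i|}.$$

Fix a candidate, and let $k_j=|\{i:j\in J_i\}|$. Collision puts $k_j$ linearly independent integer forms in the $j$th entries of the $w_e$ into $[-\eta,\eta]$. For each $j$, select $k_j$ of these entries with a nonzero minor. The minor has absolute value at least 1. The selected entries belong to at most $kn$ switches, whose joint density is at most $C^{kn}$ on a cube of bounded side. Integrating first over the selected entries bounds the probability of collision by $C^{kn}\eta^{\sum_jk_j}$.

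Now $\sum_jk_j=\sum_i|J_i|\ge k$ and $2^{k^2n}=m^{O(1)}$. Summing over $S$, the sets $J_i$ and the candidates gives $m^{O(1)-\delta k}$. $\square$

The next lemma enlarges a set by random translates, an approach used for subset sums by Lueker [13].

**Lemma 5** *Let $Z$ be smooth and $r,p>0$. Call a set $X$ full if, for some $x\in X$, it covers the ball of radius $r$ about $x$ except for volume at most $p$. There is $\tau>0$, depending only on $r$, $p$, the dimension and the smoothness bounds, such that every $X$ of finite positive volume that is not full satisfies*

$$\Pr\bigl(\mathrm{vol}((X+Z)\setminus X)\le\tau\,\mathrm{vol}(X)\bigr)\le p.$$

**Proof** By Plancherel's theorem, $\mathrm{vol}((X+z)\setminus X)=\int(1-\cos\theta\cdot z)\,d\mu(\theta)$ for a finite measure $\mu$. Suppose that the event has probability greater than $p$. Conditioned on it, $Z$ is still smooth. Averaging the identity and using Lemma 1 gives $\int\min\{|\theta|^2,1\}\,d\mu\le C\tau\,\mathrm{vol}(X)$, with $C$ independent of $X$ and $\tau$.

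Hence $\mathrm{vol}((X+z)\setminus X)\le C\tau\,\mathrm{vol}(X)$ for every $|z|\le r$. Integrating over $z$ shows that the ball of radius $r$ about a uniformly random point of $X$ has expected uncovered volume at most $C\tau$. For small $\tau$, the set $X$ is therefore full. $\square$

For a continuous function $q:[0,K]\to(0,1)$, put $H(A)=\sum_{e\in A}\mathrm{ent}(q(R_e))$ and $Q(A)=\sum_{e\in A}q(R_e)R_e$.

**Lemma 6** *Fix $K$, $q$, $\varepsilon>0$ and $0<\alpha'\le2$. For every sequence $\zeta=o(L)$ there is a sequence $\zeta'=o(L)$ such that whp the following holds. Let $J\ne\emptyset$, and let $E_j$, $j\in J$, be any disjoint balanced sets of switches meeting $j$ with $H(E_j)\ge(\alpha'+\varepsilon)L$. Then for every $z\in\mathbb R^J$ with $|z|\le\zeta$, some $S\subseteq E=\bigcup_jE_j$ satisfies*

$$z-W_J(S)\in[0,m^{-\alpha'}]^J,\qquad R(S)\le Q(E)+\zeta',\qquad|W(S)|\le\zeta'.$$

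**Proof** It suffices to prove this with $C\sigma L$ in place of $\zeta'$, for each small fixed $\sigma>0$ and with $C$ independent of $\sigma$. Let $\eta=m^{-\alpha'}/4$. After shifting the target, it also suffices to achieve $|z-W_J(S)|_\infty\le2\eta$. We choose further small constants $\sigma'\le\sigma$, $p$ and $\delta$, in this order, and put $k=\lceil\sigma'L\rceil$.

From each $E_j$ take three disjoint balanced sets:

- a set $T_j$ of $2\lceil\sigma L\rceil$ switches;
- a set $G_j$ of $2k$ switches;
- a set $A_j$ with $H(A_j)=\ln(1/\eta)-2\delta L+O(1)$.

There are at most $m^{C_1}$ ways to choose $J$ and such sets of switches, balanced or not, where $C_1$ does not depend on the small constants. Each estimate below is made for a fixed choice and fails with probability $o(m^{-C_1})$. So whp the estimates hold for all choices.

*Coarse correction.* Given a vector $z'\in\mathbb R^J$, use Lemma 2(d) to pick an unused $e\in\bigcup_jT_j$ with $z'\cdot w_e\ge\gamma|z'|$, and subtract its vector from $z'$. This shortens $z'$ by at least $\gamma/2$ as long as $|z'|$ exceeds a constant $C_0$, and it can be done $\sigma L/4$ times. Thus subsets of $\bigcup_jT_j$ come within $C_0$ of every vector of length at most $\gamma\sigma L/8$.

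*A set of large volume.* Let $A=\bigcup_jA_j$. Let $X_0$ be the union of the cubes $W_J(S)+[0,\eta]^J$ over all $S\subseteq A$ with $R(S)\le Q(A)+\sigma'L$ and $|W(S)|\le\sigma'L$.

Form a random $S\subseteq A$ by taking each $e$ independently with probability $q(R_e)$. Since $A$ is balanced, $W(S)$ has mean $o(L)$. By Chebyshev's inequality, with probability $1-o(1)$ the set $S$ satisfies the two conditions above, and each $S\cap A_j$ is an outcome of probability between $\eta m^\delta$ and $\eta m^{3\delta}$. So at least $\frac12(\eta m^{3\delta})^{-|J|}$ sets have all these properties.

Apply Lemma 4, with $\mathcal C_j$ the outcomes of probability at least $\eta m^\delta$. These families do not depend on the vectors. It follows that each point lies in the cubes of at most $m^{o(1)}$ of our sets. Hence $\mathrm{vol}(X_0)\ge m^{-4n\delta}$.

*Growth.* Using the order of the job indices, split $\bigcup_jG_j$ into $2k$ blocks with one switch from each $G_j$. The values $Z_1,\dots,Z_{2k}$ of $W_J$ on the blocks are smooth and independent, and they are independent of $X_0$. Let $X_i=X_{i-1}\cup(X_{i-1}+Z_i)$ for $i\le k$.

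Take $\tau$ from Lemma 5 with $r=C_0+1+2na_+$, and choose $\delta<\alpha'/2$ so that $(1+\tau)^{k/2}\ge m^{5n\delta}$. Suppose that $\mathrm{vol}(X_0)\ge m^{-4n\delta}$ and that $X_k$ is not full. Then no $X_i$ is full. Since $\mathrm{vol}(X_k)=O(L^n)$, at least $k/2$ steps multiply the volume by at most $1+\tau$. This has probability at most $2^kp^{k/2}$.

*Hitting every target.* Suppose that $X_k$ is full, with center $x$. For a point $z'\in\eta\mathbb Z^J$ within $C_0+1$ of $x$, the probability that $z'-Z_i\notin X_k$ for all $i>k$ is at most $(Cp)^k$. There are $O(m^{2n})$ such points. For small $p$, both $2^kp^{k/2}$ and $m^{2n}(Cp)^k$ are $o(m^{-C_1})$.

So every point within $C_0$ of $x$ is approximated to $2\eta$ by one of the sets defining $X_0$ together with some blocks. Finally $|z-x|\le C\sigma'L$, so for small $\sigma'$ the coarse correction brings $z$ within $C_0$ of $x$. The switches used outside $A$ number $O(\sigma L)$, which gives the bounds on $R(S)$ and $|W(S)|$. $\square$

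### 4.2 Approximation by an Alphabet

No combination of the capacity constraints can be written accurately in a small alphabet.

**Lemma 7** *Let $\Sigma$ have order $\alpha\le1$, and let $0<\varepsilon<1$. Whp, for every $\theta\ne0$ and every $j$ maximizing $|\theta_j|$, at most $\sqrt L$ switches of cost at most $K$ that meet $j$ satisfy $\mathrm{dist}(\theta\cdot w_e,\Sigma)\le|\theta|m^{-\alpha-\varepsilon}$.*

**Proof** Assume $0\in\Sigma$, and put $\xi=m^{-\alpha-\varepsilon}$. Call $\theta$ *relevant* if $|\theta|=1$, or if $|\theta|$ is within a factor $m^3$ of the absolute value of a nonzero element of $\Sigma$. If $\theta$ is not relevant, the condition in the lemma implies $|\theta\cdot w_e|\le2\xi|\theta|$, and we may normalize $\theta$. So it suffices to treat relevant vectors, with $2\xi$ in place of $\xi$.

These vectors have a net of $m^{O(1)}$ points with relative accuracy $\xi/C$, and it suffices to treat the net points with $3\xi$. For a net point, the switches meeting $j$ satisfy the condition independently, each with probability $O(|\Sigma|\xi)\le m^{-\varepsilon/2}$. The union bound gives $m^{O(1)}2^{O(L)}m^{-\varepsilon\sqrt L/2}=o(1)$. $\square$

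### 4.3 Branching Trees

A *tree* is a binary tree in which each internal node branches on $x_{ij}=0$ or $x_{ij}=1$ for some variable. It may depend on the instance in any way. The *relaxation at a leaf* consists of $x\ge0$, (1), (2), the branching equations, all inequalities (3), and all $\Sigma$-inequalities valid for the feasible assignments that satisfy the branching equations. The *bound* of the tree is the least optimal value of these relaxations.

**Theorem 2** *For every $\varepsilon>0$ there is $\kappa>0$, depending only on $\varepsilon$, with the following property. In the model of section 2.1, let $\Sigma$ be an alphabet of order $\alpha\in[0,1]$. Then whp every tree with at most $m^{\kappa n}$ leaves has bound at most $z_{LP}+(\alpha^2+\varepsilon)\Delta$.*

**Proof** We take $\varepsilon<1/10$ and prove the bound with $30\varepsilon$ in place of $\varepsilon$. Choose $K\ge100$ with $\frac6{\pi^2}\int_K^\infty\mathrm{ent}(q_2(R))\,dR\le\varepsilon$, and let

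$$\kappa=\frac{\varepsilon^2}{12K},\qquad y=\alpha+8\varepsilon,\qquad\eta=m^{-\alpha-2\varepsilon}.$$

We move only the switches matched in Lemma 2(c). All other jobs stay at home.

*Step 1: choosing a leaf.* We walk down the tree, in the manner of the game of Pudlák and Impagliazzo [16]. At first all matched switches are *undecided* and all processors are *open*.

Suppose that the current node branches on $x_{ej}$, where $e$ is an undecided switch meeting $j$. We go to a child with at most half of the current node's leaves. This decides whether $e$ moves, and we decide its twin in the same way. We call these two switches *queried*. At any other node, the value of the branching variable is already determined, and we follow it.

As soon as $\varepsilon L$ queried switches meet an open processor $j$, we *close* it. To do so, take a balanced set of $2\lceil L\rceil$ undecided switches meeting $j$. By Lemma 6 with $J=\{j\}$, $q\equiv1/2$ and $\alpha'=1$, moving some of them makes the slack at $j$ lie in $[0,1/m]$. We move these, and we decide that all other undecided switches meeting $j$ stay at home.

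We must check that Lemma 6 applies. At most $2\log_2m^{\kappa n}\le3\kappa nL$ switches are queried. So at most $6\kappa n/\varepsilon=\varepsilon n/(2K)\le\varepsilon(n-1)$ processors are closed. By Lemma 2(b), every open processor always meets at least

$$(1-\varepsilon)\frac{12K}{\pi^2}L-\varepsilon L-o(L)\ge KL$$

undecided switches, and these form a balanced set. The slack vector remains $o(L)$: it starts at $s^0=O(1)$, the moved queried switches form a balanced set, and each of the at most $n$ closings changes it by $o(L)$.

At the leaf that we reach, let $V$ be the set of open processors and $U$ the set of undecided switches. These switches meet only processors in $V$, so we regard their vectors as elements of $\mathbb R^V$. Let $z^0\in\mathbb R^V$ be the current slack vector on $V$. The switches moved so far cost at most

$$3\kappa nLK+2\lceil L\rceil K\frac{\varepsilon n}{2K}\le2\varepsilon nL.$$

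For $S\subseteq U$, let $x(S)$ be the assignment obtained by moving $S$ as well. Put

$$\mathcal S=\{S\subseteq U:z^0-W(S)\in[0,5\eta]^V\}.$$

For $S\in\mathcal S$, the assignment $x(S)$ is feasible and satisfies the branching equations.

*Step 2: a cheap fractional point.* For each two open processors, list the pairs of undecided twins between them in order of cost, and give them alternately to the two processors. This splits $U$ into balanced sets $E_j$, $j\in V$, with $|E_j|\ge49L$. With $q=q_y$, Lemma 2(b) and (6) give

$$H(E_j)\ge(1-\varepsilon)(y-\varepsilon)L-\varepsilon L-o(L)\ge(\alpha+3\varepsilon)L,\qquad Q(U)\le y^2nL/2+o(L).$$

By Lemma 6 there is $S^*\in\mathcal S$ with $R(S^*)\le y^2nL/2+o(L)$.

Next split each $E_j$ into four balanced parts of at least $10L$ switches, and collect the parts into sets $U_0,U_1,U_2,U_3$. Apply Lemma 6 with $q\equiv1/2$. For $i=1,2,3$ and each target $z$ of length $o(L)$, it gives $S_i(z)\subseteq U_i$ with $z-W(S_i(z))\in[0,\eta]^V$. In particular, $\mathcal S$ contains

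$$S^-=S_3(z^0)\qquad\text{and}\qquad S^+=U_0\cup S_3(z^0-W(U_0)).$$

Let $\bar x$ be the centroid of the polytope $\mathrm{conv}\{x(S):S\in\mathcal S\}$, and let

$$x^0=(1-3L^{-1/2})\,x(S^*)+L^{-1/2}\bigl(x(S^-)+x(S^+)+\bar x\bigr).$$

In $x^0$, each switch of $U_0$ is moved by a fraction between $L^{-1/2}$ and $1-L^{-1/2}$. The slacks on $V$ lie in $[0,5\eta]$.

By Lemma 2(d), $\sum_{e\in U_0}(\theta\cdot w_e)^2\ge\gamma L|\theta|^2$ for all $\theta\in\mathbb R^V$. So the slack vector of $x^0$ on $V$ can be written as $\sum_{e\in U_0}d_ew_e$ with $|d|=O(\eta/\sqrt L)$, and hence with $\sum_e|d_e|=O(\eta)$. Obtain $\hat x$ from $x^0$ by moving each $e\in U_0$ by the further fraction $d_e$.

The point $\hat x$ is nonnegative and satisfies (2) and the branching equations. Its slacks are 0 on $V$ and lie in $[0,1/m]$ elsewhere. Since $R(U)=O(L)$, equation (7) gives

$$\omega(c\cdot\hat x-z_{LP})\le2\varepsilon nL+y^2nL/2+o(L)\le(\alpha^2+30\varepsilon)nL/2.\tag{10}$$

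It remains to show that $\hat x$ satisfies all the cuts.

*Step 3: the $\Sigma$-inequalities.* Let $p\cdot x\le p_0$ be a $\Sigma$-inequality that is valid at the leaf. Moving switch $e$ changes its left side by a number $\nu_e\in\Sigma$. Write $\nu(S)=\sum_{e\in S}\nu_e$, and let

$$\Gamma=\max_{S\in\mathcal S}\bigl(p_0-p\cdot x(S)\bigr)\ge0.$$

The distance from the centroid of a $k$-dimensional convex body to a supporting hyperplane is at least $1/(k+1)$ times the width in that direction [2]. Hence $p_0-p\cdot\bar x\ge\Gamma/(|U|+1)$, and

$$p_0-p\cdot x^0\ge\gamma\,\Gamma L^{-3/2}.\tag{11}$$

We now bound the $\nu_e$, $e\in U_0$, in terms of $\Gamma$. Suppose that $S,S'\subseteq U-U_3$ have $|W(S)|=O(1)$ and $|W(S)-W(S')|_\infty\le2\eta$. Adding $S_3(z^0-W(S)-2\eta\mathbf 1)$ to either set gives a member of $\mathcal S$, where $\mathbf 1$ is the vector of ones. Therefore

$$|\nu(S)-\nu(S')|\le\Gamma.\tag{12}$$

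On the cube $[-a_+,a_+]^V$ define $F(z)=\nu(S_1(z))-\nu(S_1(0))$. Apply (12) to $S_1(z+z')\cup S_2(0)$ and $S_1(z)\cup S_2(z')$, and subtract the same relation with $z=0$. This gives

$$|F(z+z')-F(z)-F(z')|\le2\Gamma\tag{13}$$

whenever all three arguments lie in the cube. Applying (12) to $S_1(z)$ and $S_1(0)$ gives $|F(z)|\le\Gamma$ for $|z|_\infty\le\eta$. Applying it to $\{e\}\cup S_1(0)$ and $S_1(w_e)$ gives $|\nu_e-F(w_e)|\le\Gamma$ for $e\in U_0$.

As in Hyers' theorem [11], (13) forces $F$ to be nearly linear. Let $\theta_j=F(a_+\mathbf 1_j)/a_+$ for $j\in V$. By (13) and induction on $k$,

$$F(\pm2^{-k}a_+\mathbf 1_j)=\pm2^{-k}a_+\theta_j+O(\Gamma),$$

uniformly in $k$. Binary expansion writes $w_e$ as a sum of $O(L)$ such vectors and a remainder with entries of absolute value at most $\eta$. All partial sums lie in the cube. Hence

$$|\nu_e-\theta\cdot w_e|\le C(\Gamma L+|\theta|\eta),\quad e\in U_0.\tag{14}$$

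If $\theta\ne0$, Lemma 7 gives a switch $e\in U_0$ for which the left side of (14) exceeds $|\theta|m^{-\alpha-\varepsilon}$. As $\eta=o(m^{-\alpha-\varepsilon})$, it follows that $|\theta|\le C\Gamma Lm^{\alpha+\varepsilon}$. By (14), whether or not $\theta=0$, we have $|\nu_e|\le C\Gamma Lm^{\alpha+\varepsilon}$ for all $e\in U_0$. Consequently

$$p\cdot(\hat x-x^0)=\sum_{e\in U_0}\nu_ed_e\le C\,\Gamma Lm^{-\varepsilon}.$$

The constants here and in (11) do not depend on the inequality or on the leaf. So for large $m$ we obtain $p\cdot\hat x\le p_0$.

*Step 4: the inequalities (3).* Under (2), inequality (3) involves only the variables of processor $j$, and it is equivalent to

$$\sum_{i\in I}\min\{a_{ij},\lambda\}(1-x_{ij})\ge\lambda.\tag{15}$$

If $j$ is closed, $\hat x$ agrees on these variables with the feasible assignment $x(S^*)$. So let $j$ be open.

If $\lambda\ge a_+$, then (3) follows from (1). Otherwise $\min\{a_{ij},\lambda\}\ge\lambda a_-/a_+$, and (15) holds unless $\sum_{i\in I}(1-\hat x_{ij})<a_+/a_-$. In that case the second sum in (3) is $O(1)$. Because of $U_0$, we have $\sum_i\min\{\hat x_{ij},1-\hat x_{ij}\}\ge\sqrt L$, and hence $\sum_{i\notin I}\hat x_{ij}\ge\sqrt L-O(1)$. By (1), the first sum in (3) is then at most $b_j-a_-\sqrt L+O(1)$. So (3) holds.

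Thus $\hat x$ is feasible for the relaxation at the leaf, and (10) proves the theorem. $\square$

### 4.4 The Square Law

**Theorem 3** *In the model of section 2.1, fix $\alpha\in[0,1]$. Consider the valid inequalities for GAP with integer coefficients of absolute value at most $m^\alpha$, with or without the inequalities (3).*

*(a) The fraction of the integrality gap that they close tends to $\alpha^2$ in probability.*

*(b) Let $\alpha<1$, and allow all locally valid cuts of this kind. Whp the smallest tree with bound $z_{GAP}$ has between $m^{\kappa n}$ and $m^{n+1+o(1)}$ leaves, where $\kappa>0$ depends only on $\alpha$.*

**Proof** Carry out the proof of Theorem 2 with $\alpha=1$ and a tree of one node. The assignment $x(S^*)$ is feasible, and its slacks are at most $1/m$. By (7), it costs at most $z_{LP}+(1+30\varepsilon)\Delta$. Together with Theorem 1 for $\alpha=1$, this shows that $(z_{GAP}-z_{LP})/\Delta\to1$ in probability. Part (a) and the lower bound in (b) now follow from Theorems 1 and 2.

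The upper bound in (b) needs no cuts, and the argument is that of [5]. Assign the jobs in order by branching. Stop at a node when it is infeasible, when all jobs are assigned, or when the $R_{ij}$ of the assigned jobs sum to more than $\omega(z_{GAP}-z_{LP})$. By (7), every leaf has bound at least $z_{GAP}$. By (8) with $y=1$ and $D=(1+o(1))nL/2$, at most $m^{n+o(1)}$ partial assignments of each length survive. Each of them accounts for $O(n)$ nodes. $\square$

Thus coefficients of order $\sqrt m$ close a quarter of the gap, and coefficients of size $m^{1-o(1)}$ are necessary to close almost all of it. The inequalities (3) and the up-lifted minimal covers together close a vanishing fraction. This is not a weakness of the relaxation $PS^1$ proposed in [4], since (9) is valid for it and is asymptotically best possible at every precision.

These are limit statements for fixed $n$ and continuous data. They do not conflict with the gains measured in [4] on integer instances of moderate size. We have not treated growing $n$, integer sizes from a fixed range, or branching on general disjunctions.

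## References

[1] Bonet, M.L., T. Pitassi, and R. Raz, "Lower Bounds for Cutting Planes Proofs with Small Coefficients," *Journal of Symbolic Logic* 62, 708-728 (1997).

[2] Bonnesen, T., and W. Fenchel, *Theorie der konvexen Körper*, Springer, Berlin (1934).

[3] Borst, S., D. Dadush, and D. Mikulincer, "Integrality Gaps for Random Integer Programs via Discrepancy," arXiv:2203.11863 (2022).

[4] de Farias, I.R., and G.L. Nemhauser, "A Family of Inequalities for the Generalized Assignment Polytope," *Operations Research Letters* 29, 49-55 (2001).

[5] Dey, S.S., Y. Dubey, and M. Molinaro, "Branch-and-Bound Solves Random Binary IPs in Polytime," *Proceedings of SODA*, 579-591 (2021).

[6] Dey, S.S., M. Molinaro, and Q. Wang, "How Good Are Sparse Cutting-Planes?," arXiv:1405.1789 (2014).

[7] Dey, S.S., M. Molinaro, and J. Xu, "Probabilistic Analysis of Dual Decomposition on Random Two-Stage Stochastic Binary Packing Programs," arXiv:2604.23383 (2026).

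[8] Dyer, M., and A. Frieze, "Probabilistic Analysis of the Generalised Assignment Problem," *Mathematical Programming* 55, 169-181 (1992).

[9] Fleming, N., M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson, "On the Power and Limitations of Branch and Cut," arXiv:2102.05019 (2021).

[10] Goldberg, A.V., and A. Marchetti-Spaccamela, "On Finding the Exact Solution of a Zero-One Knapsack Problem," *Proceedings of STOC*, 359-368 (1984).

[11] Hyers, D.H., "On the Stability of the Linear Functional Equation," *Proceedings of the National Academy of Sciences* 27, 222-224 (1941).

[12] Lueker, G.S., "On the Average Difference between the Solutions to Linear and Integer Knapsack Problems," *Applied Probability - Computer Science: The Interface*, Vol. 1, 489-504, Birkhäuser, Boston (1982).

[13] Lueker, G.S., "Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems," *Random Structures and Algorithms* 12, 51-62 (1998).

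[14] Martello, S., and P. Toth, "An Algorithm for the Generalized Assignment Problem," *Operations Research 1981*, 589-603, Brans, J.P., ed., North-Holland, Amsterdam (1981).

[15] Odlyzko, A.M., "On Subspaces Spanned by Random Selections of ±1 Vectors," *Journal of Combinatorial Theory A* 47, 124-133 (1988).

[16] Pudlák, P., and R. Impagliazzo, "A Lower Bound for DLL Algorithms for k-SAT," *Proceedings of SODA*, 128-136 (2000).

[17] Romeijn, H.E., and N. Piersma, "A Probabilistic Feasibility and Value Analysis of the Generalized Assignment Problem," *Journal of Combinatorial Optimization* 4, 325-355 (2000).

[18] Vershynin, R., *High-Dimensional Probability*, Cambridge University Press, Cambridge (2018).
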